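\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Retr}{Retr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\grad}{grad}

\title{The Inexact Manifold Proximal Linear Algorithm\\ Has Polylogarithmic Smoothed Oracle Complexity}
\author{Claude}
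\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inexact manifold proximal linear (IManPL) algorithm of Zheng, Yu, Ma and Xue reaches an $\epsilon$-stationary point of $f+h\circ c$ on a compact $d$-dimensional manifold within $O(\epsilon^{-3})$ first-order oracle calls. We show that the polynomial dependence on $1/\epsilon$ does not survive a small random perturbation of the problem. After a random linear term of size $\sigma$ is added, the expected number of main iterations from the worst starting point is $O(\sigma^{-d}\log(1/\epsilon))$, and this is tight. If $c$ is also shifted by a random constant, a dual proximal gradient solver with adaptive stopping makes $O(\log^2(1/\epsilon))$ oracle calls in total, in expectation. These bounds hold for every convex Lipschitz $h$, without semialgebraicity, error bounds or constraint qualifications. Their constants are exponential in the dimensions. For polyhedral $h$ no shift is needed: the $O(\log^2(1/\epsilon))$ bound holds for almost every linear term, even when the subproblems become arbitrarily ill conditioned. In particular, it holds for sparse spectral clustering with almost every similarity matrix.
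\end{abstract}

\noindent\textbf{Keywords:} Composite Optimization, Manifold Optimization, Proximal Linear Algorithm, Adaptive Stopping, Smoothed Analysis, Sparse Spectral Clustering

\section{Introduction}
We study the composite problem
\begin{equation}\label{prob}
\min_{z\in\M}\ F(z):=f(z)-\ip{v}{z}+h(c(z)+w)
\end{equation}
on a compact $d$-dimensional submanifold $\M$ of $\R^n$. The maps $f:\R^n\to\R$ and $c:\R^n\to\R^m$ have Lipschitz derivatives, and $h$ is convex and Lipschitz. We call $v$ the \emph{tilt} and $w$ the \emph{shift}, and regard both as noise in the data. The case $v=0$, $w=0$ is the problem of Zheng, Yu, Ma and Xue \cite{ZYMX}. Their two main applications have $h=\kappa\|\cdot\|_1$, a multiple of the entrywise $\ell_1$ norm.
\begin{itemize}
\item \textbf{Sparse spectral clustering (SSC)} minimizes $\ip{S}{UU^\top}+\kappa\|UU^\top\|_1$ over $N\times r$ matrices with $U^\top U=I$, where $S$ is a normalized graph Laplacian. In the variable $UU^\top$, noise in $S$ is exactly a tilt.
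\item \textbf{Sparse principal component analysis (SPCA)} minimizes $-\|AU\|_F^2+\kappa\|U\|_1$ over the same set. Here a tilt is an extra linear term, which may be arbitrarily small.
\end{itemize}

\subsection{Existing Works and Challenges}
Proximal linear methods need $O(\epsilon^{-2})$ main iterations \cite{DP,Wang}, each of which is a convex subproblem. Zheng et al.\ \cite{ZYMX} solve the subproblems by an accelerated proximal gradient (APG) method, stop it by a relative test, and prove a total of $O(\epsilon^{-3})$ oracle calls. Augmented Lagrangian methods have the same order \cite{XJLS}. When $c$ is the identity, Si, Deng and Huang \cite{SDH} obtain approximate KKT points in $O(\epsilon^{-2})$ single-loop iterations under their assumptions. A power of $1/\epsilon$ is unavoidable in the worst case for deterministic methods, even for smooth functions of two variables \cite{Vav}. Yet in \cite{ZYMX} most SPCA runs need only a few hundred to a few thousand cheap iterations. This raises the question of what the total cost is on a typical instance.

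Faster rates are known under structural assumptions. Error bounds and the Kurdyka--{\L}ojasiewicz property give rates for the main iterations \cite{DL,HW}. Chen and Huang \cite{CH} study identification and Newton steps for sparse Stiefel problems. Regularity under generic tilts and shifts goes back to Spingarn and Rockafellar \cite{SR}, and was established for semialgebraic problems by Drusvyatskiy, Ioffe and Lewis \cite{DIL}. Together, \cite{DL,DIL} give generic local linear convergence of the exact Euclidean method on semialgebraic problems. Exact proximal methods also avoid the saddle points of such problems \cite{DD}.

The closest result on total cost is due to Davis and Jiang \cite{DJ}. Their subgradient-based method needs $O(\log^3(1/\epsilon))$ calls when started near a minimizer with quadratic growth and an active manifold, which covers generic semialgebraic problems. Smoothed analysis, introduced by Spielman and Teng \cite{ST}, has been applied to first-order methods for matrix games \cite{AS}.

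Two obstacles separate these results from a bound on the total cost of IManPL. First, a general convex $h$ has no active manifolds, and each subproblem depends on the noise through all earlier iterates. One therefore cannot treat the subproblems as random. Second, in sparse problems a shift would destroy the sparsity, and without a shift the subproblems stay degenerate. For example, let $c(x,y)=(y,(1+x)y)$ and $F=x^2/2+\|c\|_1$. After any small tilt the minimizer has $y=0$, while $\det\nabla c=-y$. The condition number of the dual subproblem then diverges as the iterates converge.

\subsection{Our Methods and Contributions}
Let $\Pi_z$ be the orthogonal projector onto the tangent space $T_z$ of $\M$ at $z$. Put
\[
g=\Pi_z(\nabla f(z)-v),\qquad B=\nabla c(z)\Pi_z,\qquad b=c(z)+w,
\]
and for $x\in T_z$ define
\[
Q_z(x)=\ip{g}{x}+h(b+Bx)-h(b),\qquad \phi_z(x)=Q_z(x)+\frac{\|x\|^2}{2t},\qquad \Delta(z)=-\min_{T_z}\phi_z.
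\]
The step size $t>0$ is fixed. In this notation, the low accuracy condition of \cite{ZYMX} with parameter $\rho>0$ asks for a direction $x\in T_z$ with
\begin{equation}\label{lacc}
-\phi_z(x)\ge\Delta(z)/(1+\rho).\tag{LACC}
\end{equation}
Their high accuracy condition implies it \cite[Lemma 4]{ZYMX}. A \emph{main iteration} of IManPL takes such an $x$ and moves to $z^+=\Retr_z(\alpha x)$, where $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ with
\begin{equation}\label{ls}
F(\Retr_z(\alpha x))\le F(z)+\tfrac12Q_z(\alpha x).
\end{equation}
We leave the main iteration unchanged and prove the following.
\begin{enumerate}[(i)]
\item Under a random tilt of size $\sigma$, the expected number of main iterations is $O(\sigma^{-d}\log(1/\epsilon))$, even if the starting point and the directions are chosen after seeing the tilt (Theorem~\ref{thm:outer}). The bound is tight in $\sigma$ and $\epsilon$ (Theorem~\ref{thm:lower}).
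\item Under a random tilt and shift, a dual proximal gradient solver certifies $\epsilon$-stationarity after $O(\log^2(1/\epsilon))$ expected oracle calls in total, for every convex Lipschitz $h$ (Theorem~\ref{thm:total}). The solver stores $O(n+m)$ numbers and does not know $\sigma$.
\item For polyhedral $h$, no shift and almost every tilt, the same solver needs $O(\log^2(1/\epsilon))$ calls from every starting point. Almost surely, it either lands exactly on a stationary point or converges to a strict local minimizer (Theorem~\ref{thm:poly}). This covers tilted SPCA, and SSC with almost every similarity matrix (Corollary~\ref{cor:ssc}).
\end{enumerate}
Results (i) and (ii) rest on a volume argument. Iterates with residual about $\delta$ cannot crowd into a ball of radius $\delta$, while the set of points with such a residual has, on average, the volume of boundedly many of these balls. Result (iii) relies on the stopping rule being relative. Degeneracy affects the subproblem only at order $o(\Delta(z))$, and \eqref{lacc} never asks for that much accuracy.

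\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Result & $h$ & perturbation & main iterations & oracle calls\\
\hline
\cite{ZYMX}, APG & convex & none & $O(\epsilon^{-2})$ & $O(\epsilon^{-3})$\\
Theorem \ref{thm:outer}, APG & convex & random $v$ & $O(\sigma^{-d}\log\frac1\epsilon)$ & $O(\sigma^{-d}\epsilon^{-1})$\\
Theorem \ref{thm:total} & convex & random $v,w$ & $O(\sigma^{-d}\log\frac1\epsilon)$ & $O(\sigma^{-d-m}\log^2\frac1\epsilon)$\\
Theorem \ref{thm:poly} & polyhedral & almost every $v$ & $O(\log\frac1\epsilon)$ & $O(\log^2\frac1\epsilon)$\\
\hline
\end{tabular}
\caption{Complexity of IManPL. The two middle rows are expectations. The constants in the last row depend on the instance.}
\end{table}

These results describe the dependence on $\epsilon$ in fixed dimensions and do not improve dimension-free worst-case bounds. Given (i), a cutting-plane subproblem solver would also have polylogarithmic cost, at the price of storing and updating matrices. Results (ii) and (iii) show that steps as cheap as those of \cite{ZYMX} suffice.

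Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:main} treats the main iterations. Sections~\ref{sec:sub} and~\ref{sec:poly} bound the oracle complexity for general and for polyhedral $h$. Section~\ref{sec:con} concludes.

\section{Preliminaries, Notation, and Assumptions}\label{sec:pre}
We work under the standing assumption of \cite{ZYMX}.
\begin{assumption}\label{ass}
The maps $\nabla f$ and $\nabla c$ are Lipschitz on $\R^n$. The function $h$ is convex and $L_h$-Lipschitz, with $L_h>0$. The set $\M$ is a compact smooth submanifold without boundary, of dimension $d\ge1$, with a smooth retraction $\Retr$.
\end{assumption}

We assume $\|v\|,\|w\|\le1$ and $\sigma,\epsilon\in(0,1]$. A \emph{random} tilt or shift is uniform on the centered ball of radius $\sigma$, and the two are independent. Statements for almost every $v$ extend to all of $\R^n$, since a fixed linear term can be moved into $f$.

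The letter $C$ denotes a constant that may change from line to line. It may depend on $\M$, $\Retr$, $h$, $c$ and the parameters of the algorithm. It depends on $f$ only through $\max_\M\|\nabla f\|$ and the Lipschitz constant of $\nabla f$. It never depends on $v,w,\sigma,\epsilon$ or the starting point in $\M$. Constants written $C_v$ may also depend on $f$, $v$ and $w$.

By compactness, for $z,z'\in\M$ and $x\in T_z$,
\begin{equation}\label{geo}
\begin{gathered}
\|\Pi_z-\Pi_{z'}\|\le C\|z'-z\|,\qquad \|(I-\Pi_z)(z'-z)\|\le C\|z'-z\|^2,\\
\|\Retr_z(x)-z\|\le C\|x\|,\qquad \|\Retr_z(x)-z-x\|\le C\|x\|^2.
\end{gathered}
\end{equation}

Let $h_\star$ be the convex conjugate of $h$. Its domain lies in the ball of radius $L_h$. The negated dual objective of the subproblem is
\begin{equation}\label{dual}
\Psi_z(\lambda)=\big[h(b)+h_\star(\lambda)-\ip{\lambda}{b}\big]+\frac t2\|g+B^\top\lambda\|^2.
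\end{equation}
Both terms are nonnegative, and Fenchel duality gives $\min\Psi_z=\Delta(z)\le C$.

\begin{definition}
A point $z\in\M$ is \emph{stationary} if $g+B^\top\lambda=0$ for some $\lambda\in\partial h(b)$, or equivalently if $\Delta(z)=0$. As in \cite{ZYMX}, it is \emph{$\epsilon$-stationary} if the minimizer $x^*$ of $\phi_z$ satisfies $\|x^*\|\le t\epsilon$.
\end{definition}
Strong convexity gives $\|x^*\|^2\le2t\Delta(z)$. Hence $z$ is $\epsilon$-stationary whenever $\Delta(z)\le t\epsilon^2/2$.

We use two consequences of Rademacher's theorem and the area formula \cite[Chapter 3]{EG}.
\begin{enumerate}[(L1)]
\item A locally Lipschitz map from an open subset of $\R^n$ to $\R^n$ sends null sets to null sets. For almost every $v$, it is differentiable with invertible derivative at every preimage of $v$.
\item A locally Lipschitz map has derivative zero at almost every point of its zero set.
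\end{enumerate}

\section{Convergence Analysis for Main Iterations}\label{sec:main}
\subsection{Technical Lemmas}
\begin{lemma}[Comparison]\label{lem:comp}
There is a constant $C_1$ such that, for $z,z'\in\M$ and $\lambda\in\dom h_\star$,
\[
\Psi_{z'}(\lambda)\le F(z')-F(z)+C_1\big(\Psi_z(\lambda)+\|z'-z\|^2\big).
\]
In particular,
\begin{equation}\label{comp}
F(z')\ge F(z)-C_1\big(\Delta(z)+\|z'-z\|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal L(z)=f(z)-\ip vz+\ip{\lambda}{c(z)+w}-h_\star(\lambda)$ and $\grad\mathcal L(z)=\Pi_z\nabla\mathcal L(z)$. Then
\[
\Psi_z(\lambda)=F(z)-\mathcal L(z)+\tfrac t2\|\grad\mathcal L(z)\|^2.
\]
Write $s=\|z'-z\|$. By \eqref{geo},
\[
\|\grad\mathcal L(z')\|\le\|\grad\mathcal L(z)\|+Cs,\qquad |\mathcal L(z')-\mathcal L(z)|\le s\|\grad\mathcal L(z)\|+Cs^2.
\]
Since $\|\grad\mathcal L(z)\|^2\le2\Psi_z(\lambda)/t$, the first claim follows. For \eqref{comp}, let $\lambda$ minimize $\Psi_z$ and use $\Psi_{z'}\ge0$.
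\end{proof}

\begin{lemma}[{Sufficient Decrease; cf.\ \cite[Lemma 5]{ZYMX}}]\label{lem:dec}
Every main iteration satisfies $\alpha\ge1/C$, $F(z)-F(z^+)\ge\Delta(z)/C$ and $\|z^+-z\|^2\le C\Delta(z)$.
\end{lemma}
\begin{proof}
Since $\phi_z(x)\le0$, strong convexity gives $\|x-x^*\|^2\le2t\Delta(z)$. Thus $\|x\|^2\le8t\Delta(z)$, which proves the last claim. Assumption~\ref{ass} and \eqref{geo} give
\[
F(\Retr_z(\alpha x))\le F(z)+Q_z(\alpha x)+C\alpha^2\|x\|^2.
\]
By convexity, $Q_z(\alpha x)\le\alpha Q_z(x)\le-\alpha\|x\|^2/(2t)$. So \eqref{ls} holds for all $\alpha\le\min\{1,1/(4tC)\}$, which proves the first claim. The decrease is at least $-\alpha Q_z(x)/2\ge\alpha\Delta(z)/(2+2\rho)$.
\end{proof}

\begin{definition}
A sequence of pairs $(z_i,\delta_i)\in\M\times[0,C]$ is \emph{dissipative} if $\Delta(z_i)\le\delta_i^2$ and there are numbers $E_i$ with
\[
F(z_i)\le E_i\le F(z_i)+\delta_i^2,\qquad E_i-E_{i+1}\ge\delta_i^2/C.
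\]
If $\delta_i>0$, the \emph{scale} of the index $i$ is the power of two $\delta$ with $\delta/2<\delta_i\le\delta$.
\end{definition}
By Lemma~\ref{lem:dec}, the main iterates are dissipative with $\delta_k^2=\Delta(z_k)$ and $E_k=F(z_k)$.

\begin{lemma}[Bounded Overlap]\label{lem:overlap}
In a dissipative sequence, for any $A\ge1$, a ball of radius $A\delta$ contains $z_i$ for at most $CA^2$ indices of scale $\delta$.
\end{lemma}
\begin{proof}
Take $k$ such indices, the first being $i$ and the last $j$. By \eqref{comp},
\[
(k-1)\delta^2/C\le E_i-E_j\le\delta^2+F(z_i)-F(z_j)\le CA^2\delta^2.\qedhere
\]
\end{proof}

The next lemma uses Minty's parametrization of a monotone graph \cite{Minty}, as adapted to nonconvex functions by Poliquin and Rockafellar \cite{PR}.

\begin{lemma}[Counting]\label{lem:count}
Fix $w$.
\begin{enumerate}[(a)]
\item Let $v$ be random. For each scale $\delta$ there is a measurable function $N_\delta(v)$ with $\E N_\delta\le C\sigma^{-d}$ that bounds the number of indices of scale $\delta$ in every dissipative sequence.
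\item For almost every $v$, the set $Z_v$ of stationary points is finite and
\begin{equation}\label{eb}
\dist(z,Z_v)\le C_v\sqrt{\Delta(z)}\qquad\text{for all }z\in\M.
\end{equation}
For such $v$, every dissipative sequence has at most $C_v$ indices of each scale.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $z\in\M$, let $z'$ minimize $F+2C_1\|\cdot-z\|^2$ over $\M$. Then $F(z')+2C_1\|z'-z\|^2\le F(z)$, and $z'$ is stationary for the tilt $v'=v-4C_1(z'-z)$. By \eqref{comp},
\begin{equation}\label{near}
\|z'-z\|\le\sqrt{\Delta(z)},\qquad\|v'-v\|\le C\sqrt{\Delta(z)}.
\end{equation}
In particular, $\|v'\|\le R$ for a constant $R\ge1$.

Let $\Gamma$ be the compact set of pairs $(z',v')$ such that $\|v'\|\le R$ and $z'$ is stationary for the tilt $v'$. For tilts of norm at most $R$, inequality \eqref{comp} holds with some constant $\ell$ in place of $C_1$. Applying it at two points of $\Gamma$ and adding gives
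\[
\ip{v'-v''}{z'-z''}\ge-2\ell\|z'-z''\|^2.
\]
Put $\zeta'=v'+3\ell z'$ and $\zeta''=v''+3\ell z''$. Then $\|\zeta'-\zeta''\|\ge\ell\|z'-z''\|$. Hence $z'$ and $v'$ are $C$-Lipschitz functions of $\zeta'$, which ranges over a compact set $D\subset\R^n$. Extend $\zeta'\mapsto v'$ to a $C$-Lipschitz map $\Phi:\R^n\to\R^n$. This map does not depend on $v$.

(a) For each index $i$ of scale $\delta$, let $\zeta_i\in D$ correspond to the pair that \eqref{near} associates with $z_i$. The ball of radius $\delta$ about $\zeta_i$ lies in
\[
\Omega(v)=\{\zeta:\ \dist(\zeta,3\ell\M)\le\sigma+C\delta,\ \ \|\Phi(\zeta)-v\|\le C\delta\}.
\]
If the balls for $i$ and $j$ meet, then $\|z_i-z_j\|\le C\delta$. By Lemma~\ref{lem:overlap}, no point lies in more than $C$ of the balls. We may therefore take $N_\delta(v)=C\delta^{-n}\vol\Omega(v)$.

The first condition in $\Omega(v)$ defines a tube of volume at most $C(\sigma+\delta)^{n-d}$. For fixed $\zeta$, the second has probability at most $C\delta^n(\sigma+\delta)^{-n}$. Fubini's theorem gives $\E N_\delta\le C(\sigma+\delta)^{-d}$.

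(b) By (L1), for almost every $v$ the map $\Phi$ has an invertible derivative at each point of $D_v=D\cap\Phi^{-1}(v)$. These points are isolated, so the compact set $D_v$ is finite, and so is $Z_v$. The inequality $\dist(\zeta,D_v)\le C_v\|\Phi(\zeta)-v\|$ holds near $D_v$ by invertibility, and on the rest of $D$ by compactness. With \eqref{near}, it gives \eqref{eb}. The last claim follows by applying Lemma~\ref{lem:overlap} around each point of $Z_v$.
\end{proof}

\subsection{Smoothed and Generic Iteration Complexity}
Let $k_\epsilon$ be the index of the first $\epsilon$-stationary main iterate. A \emph{run} may use any starting point and any directions satisfying \eqref{lacc}.

\begin{theorem}\label{thm:outer}
Fix $w$, for example $w=0$.
\begin{enumerate}[(a)]
\item For a random tilt, $k_\epsilon$ is bounded over all runs by a function of $v$ with expectation at most $C\sigma^{-d}\log(2/\epsilon)$.
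\item Suppose that the directions come from the APG solver of \cite{ZYMX} with its low accuracy test, under the condition $B\ne0$ imposed there. Then the expected number of oracle calls in the first $k_\epsilon$ main iterations is at most $C\sigma^{-d}/\epsilon$.
\item For almost every $v$, every run has $k_\epsilon\le C_v\log(2/\epsilon)$ and converges R-linearly to a stationary point.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If $k<k_\epsilon$, then $t\epsilon^2/2<\Delta(z_k)\le C$. This leaves at most $C\log(2/\epsilon)$ scales. Sum Lemma~\ref{lem:count}(a) over them.

(b) By \cite[Lemma 6]{ZYMX}, after $j\ge2$ calls APG has a pair $(x,\lambda)$ with $\phi_z(x)+\Psi_z(\lambda)\le C/j^2$. Its test is $\phi_z(x)+\Psi_z(\lambda)\le-\rho\phi_z(x)$. Because $\Psi_z\ge\Delta(z)$, the test passes once the gap is at most $\rho\Delta(z)/(1+\rho)$. An iteration of scale $\delta$ thus costs at most $C/\delta$ calls. Sum over the same scales.

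(c) The bound on $k_\epsilon$ follows from Lemma~\ref{lem:count}(b). By Lemma~\ref{lem:dec}, $\Delta(z_k)\to0$ and $\|z_{k+1}-z_k\|\to0$. Since $Z_v$ is finite, \eqref{eb} shows that $z_k$ converges to some $\bar z\in Z_v$. For large $k$, \eqref{comp}, \eqref{eb} and Lemma~\ref{lem:dec} give
\[
0\le F(z_k)-F(\bar z)\le C_v\Delta(z_k)\le C_v\big(F(z_k)-F(z_{k+1})\big).
\]
Hence $F(z_k)-F(\bar z)$ decays geometrically, and so do $\Delta(z_k)$ and $\|z_k-\bar z\|$.
\end{proof}

\subsection{A Matching Lower Bound}
\begin{theorem}\label{thm:lower}
For each $d$ there is a compact $d$-dimensional manifold with a retraction such that the following holds with $h=0$ and $t=1$. For every $\sigma\le1/16$ there is a function $f$, with first and second derivatives bounded independently of $\sigma$, such that every tilt with $\|v\|\le\sigma$ admits a run with
\[
k_\epsilon\ge(16\sigma)^{-d}\log(1/\epsilon)\qquad\text{for all }\epsilon\le\sigma^{2d}.
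\]
\end{theorem}
\begin{proof}
Let $\M\subset\R^{d+1}$ be a compact hypersurface containing $[-4,4]^d\times\{0\}$, and let $\Retr$ be its exponential map. Fix smooth functions $\psi_1,\psi_2$ on $\R$ with
\[
\psi_1(s+8)=\psi_1(s),\qquad\psi_2(s+8)=\psi_2(s)+1,
\]
and with $\psi_1(s)=s^2/2$ and $\psi_2(s)=0$ for $|s|\le2$. Put $R=\lfloor1/(8\sigma)\rfloor$ and $\mu=2\sigma R^{1-d}$, so that $\sigma^d\le\mu\le(16\sigma)^d/8$. In coordinates $(s,y_1,\dots,y_{d-1})$ on the cube, set
\[
f=\frac\mu2s^2+s\,a(y)+\sigma^2\sum_{i=1}^{d-1}\psi_1(y_i/\sigma),\qquad a(y)=-\sigma+2\sigma\sum_{i=1}^{d-1}R^{-i}\psi_2(y_i/\sigma).
\]
Extend $f$ to $\R^{d+1}$ using a fixed cutoff. Its first two derivatives are bounded uniformly in $\sigma$, because $\sigma R\ge1/16$.

Take $y_i=8\sigma j_i+v_{i+1}$ with digits $j_i\in\{0,\dots,R-1\}$. There $\nabla_yF=0$ for every $s\in[-4,4]$. As the digits vary, $a(y)$ takes all the values $-\sigma+\mu j$ with $0\le j<R^{d-1}$. Choose them so that $s^*=(v_1-a(y))/\mu\in[0,1]$.

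Start at $s^*+1$ and solve the subproblems exactly. Then \eqref{ls} accepts $\alpha=1$, the vector $y$ stays fixed, and the $k$th gradient has norm $\mu(1-\mu)^k$. For $\epsilon\le\mu^2$, this gives $k_\epsilon\ge\log(\mu/\epsilon)/(2\mu)\ge\log(1/\epsilon)/(4\mu)$.
\end{proof}

\section{Subproblem Solver and Overall First-Order Oracle Complexity}\label{sec:sub}
\subsection{Subproblem Solver and Stopping Criteria}
Algorithm~\ref{alg} applies warm-started proximal gradient steps to the dual subproblem. It spends part of the tolerance in \eqref{lacc} on a small random displacement $\xi$ of the proximal center. As in \cite{ZYMX}, an \emph{oracle call} is one evaluation of the proximal map of $h_\star$. Each call comes with $O(1)$ products with $B$ and $B^\top$ and $O(1)$ values of $h$ and $h_\star$.

\begin{algorithm}[ht]
\caption{IManPL with a Dual Proximal Gradient Solver}\label{alg}
\textbf{Input:} $z\in\M$, a fixed $\lambda\in\dom h_\star$, a tolerance $\epsilon$, and $t,\rho,\tau>0$ with $\tau t\max_\M\|\nabla c\|^2\le1$.

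Set $\theta=\rho/(28(1+\rho))$ and repeat the following \emph{round}.
\begin{enumerate}
\item Set $\delta=\sqrt{\Psi_z(\lambda)}$. If $\delta^2\le t\epsilon^2/2$, return $z$.
\item Draw $\xi$ uniformly from the centered ball of radius $\theta\sqrt{2t}\,\delta$ in $T_z$. Define
\[
x(\lambda)=\xi-t(g+B^\top\lambda),\qquad u(\lambda)=b+Bx(\lambda).
\]
\item Update $\lambda\leftarrow\prox_{\tau h_\star}(\lambda+\tau u(\lambda))$ at least once, and continue until
\[
h(u(\lambda))+h_\star(\lambda)-\ip{\lambda}{u(\lambda)}\le\theta\delta^2.
\]
\item If $\Psi_z(\lambda)>\delta^2/4$, call the round \emph{successful} and perform a main iteration with direction $x(\lambda)$. Otherwise keep $z$.
\end{enumerate}
\end{algorithm}

Since $\Delta(z)\le\delta^2$, the returned point is $\epsilon$-stationary. Let $J(\epsilon)$ be the total number of oracle calls, including those spent on this certificate.

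Within a round, let $\phi^\xi$ and $\Psi^\xi$ be $\phi_z$ and $\Psi_z$ with $g$ replaced by $g-\xi/t$. Step 3 is the proximal gradient method for $\Psi^\xi$, whose smooth part has gradient $-u(\lambda)$. Substitution shows that the quantity it tests is the duality gap $\phi^\xi(x(\lambda))+\Psi^\xi(\lambda)$. Denote its iterates by $\lambda^0,\lambda^1,\dots$, continued indefinitely for the analysis. For $j\ge1$, put
\[
y^j=\lambda^{j-1}+\tau u(\lambda^{j-1}),\qquad p^j=\frac{y^j-\lambda^j}\tau,\qquad\eta_j=\frac{\|\lambda^j-\lambda^{j-1}\|}\tau.
\]

\begin{lemma}\label{lem:pg}
In every round the following hold for $j\ge1$.
\begin{enumerate}[(a)]
\item We have $\lambda^j\in\partial h(p^j)$. The vector $p^j-u(\lambda^j)$ is a subgradient of $\Psi^\xi$ at $\lambda^j$, of norm at most $\eta_j$.
\item We have $\eta_{j+1}\le\eta_j$ and $\Psi^\xi(\lambda^{j-1})-\Psi^\xi(\lambda^j)\ge\tau\eta_j^2/2$.
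\item We have $\|x(\lambda^j)\|^2/(2t)\le\Psi^\xi(\lambda^j)\le(1+\theta)^2\delta^2$ and $\eta_j\le C\delta/\sqrt j$.
\item If the test in Step 3 fails at $\lambda^j$, then $\eta_j>\theta\delta^2/(2L_h)$. Hence a round makes at most $1+C\delta^{-2}$ calls.
\end{enumerate}
\end{lemma}
\begin{proof}
The proximal step gives $p^j\in\partial h_\star(\lambda^j)$. Moreover,
\[
p^j-u(\lambda^j)=\tau^{-1}(I-\tau tBB^\top)(\lambda^{j-1}-\lambda^j),\qquad0\preceq I-\tau tBB^\top\preceq I.
\]
This proves (a). The same matrix bound makes the update nonexpansive, so $\eta_j$ is nonincreasing. The rest of (b) is the usual descent inequality for a proximal gradient step.

By \eqref{dual} and the triangle inequality,
\begin{equation}\label{sqrt}
\Big|\sqrt{\Psi^\xi}-\sqrt{\Psi_z}\Big|\le\|\xi\|/\sqrt{2t}\le\theta\delta\qquad\text{on }\dom h_\star.
\end{equation}
So $\Psi^\xi(\lambda^0)\le(1+\theta)^2\delta^2$, and (c) follows from (b). Finally, $h(p^j)+h_\star(\lambda^j)=\ip{\lambda^j}{p^j}$, so the gap is at most $2L_h\eta_j$. This proves (d).
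\end{proof}

\begin{lemma}\label{lem:round}
In a successful round, the direction satisfies \eqref{lacc} and $\Delta(z)>\delta^2/(4+4\rho)$. The pairs $(z_i,\delta_i)$ at the beginnings of the rounds form a dissipative sequence.
\end{lemma}
\begin{proof}
Let $\lambda$ be the last multiplier of the round and $x=x(\lambda)$. By Lemma~\ref{lem:pg}(c) and \eqref{sqrt},
\[
|\phi_z(x)-\phi^\xi(x)|\le2\theta(1+\theta)\delta^2,\qquad|\Psi_z(\lambda)-\Psi^\xi(\lambda)|\le\theta(2+3\theta)\delta^2.
\]
Thus $\phi_z(x)+\Psi_z(\lambda)\le7\theta\delta^2$. In a successful round, this is less than $\rho\Psi_z(\lambda)/(1+\rho)$. Therefore
\[
\Delta(z)\ge-\phi_z(x)\ge\Psi_z(\lambda)/(1+\rho).
\]
Since $\Psi_z(\lambda)\ge\Delta(z)$ and $\Psi_z(\lambda)>\delta^2/4$, the first two claims follow.

After a successful round, Lemmas~\ref{lem:comp} and~\ref{lem:dec} give
\[
\delta_{i+1}^2\le C\Delta(z_i)\le C_2\big(F(z_i)-F(z_{i+1})\big)
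\]
for a constant $C_2\ge1$. After any other round, $z_{i+1}=z_i$ and $\delta_{i+1}\le\delta_i/2$. So the $\delta_i$ are bounded, and $E_i=F(z_i)+\delta_i^2/C_2$ decreases by at least $3\delta_i^2/(4C_2)$ in each round.
\end{proof}

\subsection{Smoothed Oracle Complexity}
\begin{theorem}\label{thm:total}
Let Assumption~\ref{ass} hold, and let the tilt and the shift be random. For any starting point, which may depend measurably on $(v,w)$, Algorithm~\ref{alg} satisfies
\[
\E J(\epsilon)\le C\sigma^{-d-m}\log^2(2/\epsilon).
\]
\end{theorem}
\begin{proof}
The rounds that make calls occupy at most $C\log(2/\epsilon)$ scales. By Lemmas~\ref{lem:round} and~\ref{lem:count}(a), their expected number is at most $C\sigma^{-d}\log(2/\epsilon)$. We may therefore ignore the last call of each round. We may also ignore rounds whose scale exceeds a small constant $\delta_0$. There are at most $C$ of them by Lemma~\ref{lem:overlap}, and each makes at most $C$ calls.

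Say that the $j$th call of a round has \emph{level} $\eta$ if $\eta$ is the power of two with $\eta/2<\eta_j\le\eta$. By Lemma~\ref{lem:pg}(c) and (d), the remaining calls in a round of scale $\delta$ have
\begin{equation}\label{range}
\delta^2/C\le\eta\le C\delta.
\end{equation}
There are at most $C\log^2(2/\epsilon)$ such pairs $(\delta,\eta)$. Fix one of them. Let $J_i$ be the number of calls of level $\eta$ in round $i$ if that round occurs and has scale $\delta$, and zero otherwise. It suffices to prove $\E\sum_iJ_i\le C\sigma^{-d-m}$.

\emph{Step 1: from calls to volume.} If calls $j<j'$ of one round have level $\eta$, then Lemma~\ref{lem:pg}(a) and (b) give
\[
\tau\eta^2/8\le\Psi^\xi(\lambda^j)-\Psi^\xi(\lambda^{j'})\le\eta\|\lambda^j-\lambda^{j'}\|\le\eta\|y^j-y^{j'}\|.
\]
The open balls of radius $\tau\eta/16$ about these points $y^j$ are thus disjoint. They lie in a fixed ball $Y\subset\R^m$ of radius $C$.

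For $y\in Y$, define the Lipschitz functions
\[
\lambda_y=\prox_{\tau h_\star}(y),\qquad p_y=(y-\lambda_y)/\tau.
\]
They do not depend on $v$, $w$ or the history of the algorithm. By Lemma~\ref{lem:pg}(a), (c) and \eqref{range}, every $y$ in one of the small balls satisfies
\begin{equation}\label{event}
\|x(\lambda_y)\|\le C\delta,\qquad\|b+Bx(\lambda_y)-p_y\|\le C\eta.
\end{equation}
Hence $J_i\le C\eta^{-m}\vol\{y\in Y:\eqref{event}\text{ holds}\}$.

\emph{Step 2: averaging over $\xi$.} Condition on $(v,w)$ and the earlier rounds. These determine whether round $i$ occurs, as well as $z_i$ and $\delta_i$. Suppose that it occurs and has scale $\delta$. For fixed $y$, the vector $x=x(\lambda_y)$ is a translate of $\xi$, so its density on $T_{z_i}$ is at most $C\delta^{-d}$.

If \eqref{event} holds, then $\|g+B^\top\lambda_y\|\le C\delta$. By \eqref{geo}, the point $z'=\Retr_{z_i}(x)$ then satisfies $\|z'-z_i\|\le C\delta$ and
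\begin{equation}\label{kkt}
\big\|\Pi_{z'}\big(\nabla f(z')+\nabla c(z')^\top\lambda_y-v\big)\big\|\le C\delta,\qquad\|c(z')+w-p_y\|\le C\eta.
\end{equation}
In the second inequality, the linearization error $C\delta^2$ is absorbed using \eqref{range}. This is where the relative stopping rule is needed. Its effect is that \eqref{kkt} no longer involves $z_i$.

Let $\Omega=\Omega(v,w)$ be the set of $(z',y)\in\M\times Y$ satisfying \eqref{kkt}. For small enough $\delta_0$, the retraction is injective on $\{\|x\|\le C\delta\}$, with Jacobian at least $1/2$. Changing variables from $x$ to $z'$ gives
\[
\E[J_i\mid v,w,\text{ earlier rounds}]\le C\delta^{-d}\eta^{-m}\vol\{(z',y)\in\Omega:\ \|z'-z_i\|\le C\delta\}.
\]

\emph{Step 3: summing over rounds.} By Lemma~\ref{lem:overlap}, each $z'$ is within $C\delta$ of $z_i$ for at most $C$ rounds of scale $\delta$. Consequently,
\[
\E\sum_iJ_i\le C\delta^{-d}\eta^{-m}\,\E\vol\Omega.
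\]
For fixed $(z',y)$, the two conditions in \eqref{kkt} are independent events. Their probabilities are at most $C(\delta/\sigma)^d$ and $C(\eta/\sigma)^m$. Fubini's theorem now gives $\E\sum_iJ_i\le C\sigma^{-d-m}$.
\end{proof}

\begin{remark}
For general $h$, the shift cannot be omitted from Theorem~\ref{thm:total}. Let $c\equiv0$, $w=0$ and $h_\star(\lambda)=\lambda^4$ on $[-1,1]$, and start from $\lambda=1$. Successive multipliers obey $\lambda^{j-1}=\lambda^j+4\tau(\lambda^j)^3$, so $\lambda^j\ge(Cj)^{-1/2}$. Since $\Psi_z(\lambda)\ge\lambda^4$, the algorithm needs $\Omega(1/\epsilon)$ calls for every tilt.
\end{remark}

\section{Oracle Complexity for Degenerate Polyhedral Problems}\label{sec:poly}
In this section, $w=0$ and $h$ is a maximum of finitely many affine functions. The space $\R^m$ splits into finitely many relatively open polyhedra $G$ on which the set of active functions is constant. On such a $G$, the subdifferential of $h$ is a fixed polytope $K$. Fix $a\in K$. The subspace $W=\operatorname{span}(K-a)$ is the orthogonal complement of the directions of $G$. For $\bar p\in G$ and $p$ near $\bar p$,
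\begin{equation}\label{poly}
h(p)=h(\bar p)+\max_{\lambda\in K}\ip{\lambda}{p-\bar p},
\end{equation}
and $\partial h(p)$ is the set of maximizers. With $\Pi_W$ the projector onto $W$, define
\[
q(z)=\Pi_W(c(z)-\bar p),\qquad\psi(z)=f(z)-\ip vz+\ip a{c(z)}.
\]
The map $q$ does not depend on the choice of $\bar p\in G$. Its differential on $\M$ is $Dq(z)=\Pi_WB$. We make no assumption on the rank of $Dq$.

\subsection{Technical Lemmas}
The first lemma is an approximate version, without semialgebraicity, of the generic active manifold theorem of \cite{DIL}.

\begin{lemma}\label{lem:gen}
For almost every $v$, the following holds at each stationary point $\bar z$. Let $G$ contain $\bar p=c(\bar z)$. There is a $C^{1,1}$ submanifold $\A\subset\M$ through $\bar z$ such that, with $\U=T_{\bar z}\A$ and $\V=T_{\bar z}\cap\U^\perp$:
\begin{enumerate}[(a)]
\item at $\bar z$, the set $\{g+B^\top\lambda:\lambda\in K\}$ is a neighborhood of $0$ in $\V$;
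\item for $z\in\A$, we have $q(z)=o(\|z-\bar z\|^2)$ and $Dq(z)|_{T_z\A}=o(\|z-\bar z\|)$;
\item for $z\in\A$, we have $\grad_\A\psi(z)=H\Pi_\U(z-\bar z)+o(\|z-\bar z\|)$, where $H$ is a symmetric invertible operator on $\U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $G$ and an integer $k$. Let $Z$ be the set of $z\in\M$ with $c(z)\in G$ and $\operatorname{rank}Dq(z)=k$. Near a point of $Z$, some $k$ coordinates of $q$ have independent differentials. Their common zero set is a $C^{1,1}$ manifold $\A$ of dimension $d-k$ that contains $Z$ locally. After shrinking $\A$, it has a $C^{1,1}$ chart $\varphi$ and a Lipschitz frame $N(s)$ of its normal spaces in $\R^n$. Countably many such manifolds cover $Z$, so it suffices to treat one.

For $z=\varphi(s)\in Z$, we have $T_z\A=T_z\cap\ker Dq(z)$. Hence the convex set
\[
\mathcal C_z=\nabla c(z)^\top(K-a)+T_z^\perp
\]
lies in $(T_z\A)^\perp$ and has nonempty interior there. Consider the locally Lipschitz map of $n$ variables
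\[
\Xi(s,\nu)=\nabla f(\varphi(s))+\nabla c(\varphi(s))^\top a+N(s)\nu.
\]
The point $z$ is stationary exactly when $v=\Xi(s,\nu)$ for some $\nu$ with $N(s)\nu\in\mathcal C_z$.

Call a pair $(s,\nu)$ with $\varphi(s)\in Z$ \emph{bad} in either of two cases. The first is that $N(s)\nu$ lies on the boundary of $\mathcal C_{\varphi(s)}$ in the normal space. These pairs form a null set by Fubini's theorem. The second is that $D(q\circ\varphi)$ fails to be differentiable with derivative zero at $s$. These pairs form a null set by (L2), because $D(q\circ\varphi)$ vanishes on $\varphi^{-1}(Z)$. By (L1), almost every $v$ has no bad preimage, and $\Xi$ has an invertible derivative at all its preimages.

Fix such a $v$, and let $(\bar s,\bar\nu)$ correspond to $\bar z$. Projecting $\mathcal C_{\bar z}$ onto $T_{\bar z}$ gives (a). Excluding the second case gives (b). For (c), the identity $D\varphi^\top N=0$ yields
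\[
\nabla(\psi\circ\varphi)(s)=D\varphi(s)^\top\big(\Xi(s,\nu)-v\big)\qquad\text{for all }s,\nu.
\]
At $(\bar s,\bar\nu)$, the right side vanishes and has the surjective derivative $D\varphi(\bar s)^\top D\Xi(\bar s,\bar\nu)$. So $\psi\circ\varphi$ is twice differentiable at $\bar s$, and its Hessian is symmetric and invertible. This is (c), after a linear change of chart that makes $D\varphi(\bar s)$ an isometry.
\end{proof}

From now on, fix a tilt for which Lemmas~\ref{lem:count}(b) and~\ref{lem:gen} hold. By \eqref{eb}, a round with parameter $\delta$ takes place within $C_v\delta$ of one of finitely many stationary points $\bar z$. The symbols $O(\cdot)$ and $o(\cdot)$ below refer to $\delta\to0$ and are uniform over such rounds.

\begin{lemma}\label{lem:local}
For $z\in\M$ near $\bar z$, let $\pi$ be a nearest point of $\A$. Then
\begin{equation}\label{sharp}
F(z)\ge F(\pi)+\|z-\pi\|/C_v-C\|q(\pi)\|.
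\end{equation}
Moreover, for any $\xi$ allowed in Step 2, a round at $z$ with small $\delta$ has the following properties.
\begin{enumerate}[(a)]
\item We have $\|z-\pi\|=O(\delta^2)$, and $Dq(z)$ has norm $o(\delta)$ on $\U_z=\Pi_zT_\pi\A$.
\item We have $\lambda^j\in K$ for all $j\ge1$, and the round makes $O(\log(1/\delta))$ calls.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{poly}, near $\bar z$ the function $F$ equals $\max_{\lambda\in K}\psi_\lambda$ up to a constant, where $\psi_\lambda=\psi+\ip{\lambda-a}q$. So for each $\lambda\in K$,
\[
F(z)-F(\pi)\ge\psi_\lambda(z)-\psi_\lambda(\pi)-C\|q(\pi)\|.
\]
The vector $z-\pi$ is orthogonal to $T_\pi\A$ and, by \eqref{geo}, nearly tangent to $\M$. If it is nonzero, its direction therefore approaches $\V$ as $z\to\bar z$. The gradient of $\psi_\lambda$ on $\M$ at $\bar z$ is $g+B^\top\lambda$. By Lemma~\ref{lem:gen}(a), we can choose $\lambda$ so that this gradient has a fixed positive length and points along $\Pi_\V(z-\pi)$. This proves \eqref{sharp}.

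(a) Both $z$ and $\pi$ are within $O(\delta)$ of $\bar z$. Thus \eqref{comp} gives $F(z)-F(\pi)\le O(\delta^2)$, and Lemma~\ref{lem:gen}(b) gives $q(\pi)=o(\delta^2)$. Now \eqref{sharp} yields $\|z-\pi\|=O(\delta^2)$. The bound on $Dq(z)$ follows from Lemma~\ref{lem:gen}(b) and the Lipschitz continuity of $Dq$.

(b) Let $\V_z=T_z\cap\U_z^\perp$, and define the affine map
\[
\omega(\lambda)=\Pi_{\V_z}\big(z-\pi+x(\lambda)\big).
\]
By (a), $q(z)=Dq(z)(z-\pi)+o(\delta^2)$. Using (a) again to discard the component in $\U_z$, we get
\begin{equation}\label{red}
\Pi_W(u(\lambda)-\bar p)=\Pi_WB\,\omega(\lambda)+o(\delta^2)\qquad\text{whenever }x(\lambda)=O(\delta).
\end{equation}
As $\delta\to0$, the space $\V_z$ tends to $\V$, and the convex set $\omega(K)$ tends to $-t$ times the set in Lemma~\ref{lem:gen}(a). Comparing support functions shows that $\omega(K)$ contains the centered ball of a fixed radius $\gamma>0$ in $\V_z$.

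By Lemma~\ref{lem:pg}, $p^j=\bar p+O(\delta)$. So by \eqref{poly}, $\lambda^j$ lies in $K$ and maximizes $\ip{\cdot}{p^j-\bar p}$ there. Suppose that the test fails at $\lambda^j$, so that $\eta_j>\theta\delta^2/(2L_h)$. We claim that there is $\lambda'\in K$ with
\begin{equation}\label{claim}
\omega(\lambda')=0,\qquad\|\lambda'-\lambda^j\|\le C_v\eta_j.
\end{equation}
We use a Slater-point argument, as in \cite{Rob}. Write $\omega=\omega(\lambda^j)$. If $\omega=0$, take $\lambda'=\lambda^j$. Otherwise choose $\lambda^\circ\in K$ with $\omega(\lambda^\circ)=-\gamma\omega/\|\omega\|$. Then $\lambda^\circ-\lambda^j\in W$ and
\[
\ip{\lambda^\circ-\lambda^j}{B\omega}=\ip{\omega-\omega(\lambda^\circ)}{\omega}/t\ge\gamma\|\omega\|/t.
\]
Hence \eqref{red} and Lemma~\ref{lem:pg}(a) give
\[
0\ge\ip{\lambda^\circ-\lambda^j}{p^j-\bar p}\ge\gamma\|\omega\|/t-2L_h\eta_j-o(\delta^2).
\]
Thus $\|\omega\|\le C_v\eta_j$, and $\lambda'=\lambda^j+\frac{\|\omega\|}{\|\omega\|+\gamma}(\lambda^\circ-\lambda^j)$ satisfies \eqref{claim}.

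Since $\eta_j=O(\delta)$, we have $x(\lambda')=O(\delta)$. By \eqref{red}, $u(\lambda')$ is within $\beta=o(\delta^2)$ of a point $p'\in G$. As $\lambda'\in K=\partial h(p')$, the vector $p'-u(\lambda')$ is a subgradient of $\Psi^\xi$ at $\lambda'$, of norm at most $\beta$. For $l\ge1$, Lemma~\ref{lem:pg} and convexity give
\begin{align*}
\frac{\tau l}2\eta_{j+l}^2&\le\big[\Psi^\xi(\lambda^j)-\Psi^\xi(\lambda')\big]+\big[\Psi^\xi(\lambda')-\Psi^\xi(\lambda^{j+l})\big]\\
&\le C_v\eta_j^2+\beta\,(C_v\eta_j+l\tau\eta_j).
\end{align*}
For small $\delta$ we have $\beta\le\eta_j/16$, so $\eta_{j+l}^2\le(C_v/l+1/8)\eta_j^2$. Thus $\eta_j$ halves within a bounded number of calls for as long as the test fails. It starts at $O(\delta)$, and the round ends once it is at most $\theta\delta^2/(2L_h)$. This proves (b).
\end{proof}

\subsection{Oracle Complexity and Convergence to Local Minimizers}
\begin{theorem}\label{thm:poly}
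Let Assumption~\ref{ass} hold, let $h$ be polyhedral, and let $w=0$. For almost every $v$ and every starting point, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}[(a)]
\item For every allowed choice of the vectors $\xi$, including $\xi=0$, we have $J(\epsilon)\le C_v\log^2(2/\epsilon)$.
\item Run the algorithm with random $\xi$ and tolerance zero. Almost surely, either some main iterate is exactly stationary, or the main iterates converge R-linearly to a local minimizer at which $F$ grows quadratically on $\M$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemmas~\ref{lem:round} and~\ref{lem:count}(b), there are at most $C_v\log(2/\epsilon)$ rounds. Those with small $\delta$ make at most $C_v\log(2/\epsilon)$ calls each, by Lemma~\ref{lem:local}(b). The others make at most $C_v$ calls each, by Lemma~\ref{lem:pg}(d).

(b) Suppose that no main iterate is stationary. An unsuccessful round at least halves $\delta$, and $\delta^2\ge\Delta(z)>0$, so there are infinitely many successful rounds. By Theorem~\ref{thm:outer}(c), the main iterates converge R-linearly to some $\bar z\in Z_v$. By dissipativity, $\delta_i\to0$.

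If $\U=\{0\}$ or $H$ is positive definite, then \eqref{sharp} and Lemma~\ref{lem:gen}(b) and (c) give quadratic growth at $\bar z$. Since $Z_v$ is finite, it remains to fix a $\bar z$ with $He=-\mu e$ for a unit vector $e\in\U$ and some $\mu>0$, and to show that convergence to it has probability zero.

Put $s(z)=\ip e{z-\bar z}$, and consider a successful round near $\bar z$ with last multiplier $\lambda\in K$. Project $e$ onto $T_\pi\A$ and then onto $T_z$ to obtain $e_z\in\U_z$, with $e_z=e+o(1)$. Since $g+B^\top\lambda=O(\delta)$, Lemmas~\ref{lem:local}(a) and~\ref{lem:gen}(c) give
\[
\ip e{g+B^\top\lambda}=\ip{e_z}{\nabla\psi(z)}+\ip{Dq(z)e_z}{\lambda-a}+o(\delta)=-\mu s(z)+o(\delta).
\]
Therefore
\begin{equation}\label{unstable}
s(z^+)=(1+\alpha t\mu)\,s(z)+\alpha\ip e\xi+o(\delta).
\end{equation}

Call a round near $\bar z$ \emph{favorable} if $s(z)\ip e\xi\ge0$ and $|\ip e\xi|\ge\theta\sqrt{2t}\,\delta/2$. Count all rounds away from $\bar z$ as favorable. Given the past, each round is favorable with probability bounded away from zero. By \eqref{unstable}, a favorable successful round near $\bar z$ with small $\delta$ increases $|s|$ by at least $\delta/C$.

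Call a round \emph{tight} if $\Delta(z)>\delta^2/(4+4\rho)$. This is determined before the round begins, and every successful round is tight by Lemma~\ref{lem:round}. Fix an integer $l$. By the conditional Borel--Cantelli lemma, almost surely on the event under consideration, infinitely many tight rounds begin a string of $l$ favorable rounds.

Take such a string, beginning at a late round $i$. Tightness and the halving of $\delta$ force a success within its first $C$ rounds. From then until the end of the string, $|s|\ge\delta_i/C$. By \eqref{eb}, each of these rounds has $\delta\ge\delta_i/C_v$. With $E_i$ as in the proof of Lemma~\ref{lem:round},
\[
(l-C)\,\delta_i^2/C_v\le E_i-E_{i+l}\le E_i-F(\bar z)\le C_v\delta_i^2,
\]
where the last step uses \eqref{comp} and \eqref{eb}. For large $l$, this is a contradiction.
\end{proof}

\subsection{Application to Sparse Spectral Clustering}
Theorem~\ref{thm:poly} applies directly to tilted SPCA. For SSC, the data themselves supply the tilt. Let $1\le r<N$, and let $\M$ be the manifold of rank-$r$ orthogonal projectors $P=UU^\top$ in the space of symmetric matrices. Then SSC is \eqref{prob} with $f=0$, $c(P)=P$, $h=\kappa\|\cdot\|_1$ and $v=-S$.

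The tangent vectors at $P$ are $x=UV^\top+VU^\top$ with $U^\top V=0$, and they satisfy $\|x\|_F^2=2\|V\|_F^2$. The SSC directions of \cite[Section 5.1]{ZYMX} also have $U^\top V=0$. Their QR retraction sends $P$ to the projector onto the range of $U+V$, which is a smooth retraction on $\M$. So their main iteration with fixed step size $t$ is the main iteration on $\M$ with step size $2t$.

\begin{corollary}\label{cor:ssc}
Fix $1\le r<N$ and $\kappa>0$. For a symmetric similarity matrix $\hat S$ with positive entries, let $S=I-D^{-1/2}\hat SD^{-1/2}$, where $D$ is the diagonal matrix of row sums. For almost every such $\hat S$, both conclusions of Theorem~\ref{thm:poly} hold for SSC on $\M$.
\end{corollary}
\begin{proof}
The conclusions hold for every symmetric $S$ outside a null set. Replacing $S$ by $S+\beta I$ changes $F$ by a constant and leaves the subproblems unchanged. By Fubini's theorem, it is enough to show that null sets have null preimages under the analytic map $(\hat S,\beta)\mapsto S+\beta I$.

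Let $X$ be symmetric and close to $\mathbf 1\mathbf 1^\top/N$. For a small $\beta$, the matrix $X+\beta I$ has positive entries and largest eigenvalue $1$, with a positive eigenvector $u$. The matrix $\hat S=\operatorname{diag}(u)(X+\beta I)\operatorname{diag}(u)$ has row sums $u_i^2$, so $S+\beta I=I-X$.

The image of the map thus contains an open set. By Sard's theorem, the map is a submersion somewhere. Being analytic on a connected domain, it is a submersion almost everywhere, which proves the assertion.
\end{proof}

\section{Conclusion}\label{sec:con}
In fixed dimensions, an arbitrarily small random perturbation makes the oracle complexity of IManPL polylogarithmic in $1/\epsilon$, under the same standing assumption that gives $O(\epsilon^{-3})$ in the worst case. For polyhedral $h$ a tilt suffices, because the relative stopping rule ends each subproblem before its degeneracy matters. Two questions remain open. Theorem~\ref{thm:lower} makes the factor $\sigma^{-d}$ necessary for the worst starting point, but we do not know whether the factor $\sigma^{-m}$ in Theorem~\ref{thm:total} is needed. We also do not know whether a different stopping rule can remove the second logarithm.

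\end{document}
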